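\documentclass[english]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\alg}{\textsf{FedLCB-S}}
\newcommand{\old}{\textsf{FedLCB-Q}}
\newcommand{\Cavg}{C^{\star}_{\mathsf{avg}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\trim}{\mathsf{trim}}
\newcommand{\LCB}{\mathsf{LCB}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\defn}{\coloneqq}

\title{Federated Offline Reinforcement Learning:\\ Single-Policy Coverage Governs Both Samples and Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
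\maketitle

\begin{abstract}
In federated offline reinforcement learning (RL), $M$ agents with separate logs of trajectories learn a policy through a server. For tabular problems with $S$ states, $A$ actions and horizon $H$, Woo, Shi, Joshi and Chi showed that $\widetilde O(H^7S\Cavg/(M\varepsilon^2))$ samples per agent give an $\varepsilon$-optimal policy, where $\Cavg$ measures how well the agents jointly cover an optimal policy. Each of their agents uploads $\widetilde O(H^2SA)$ numbers in $\widetilde O(H)$ rounds. We give a model-free algorithm, \alg, that attains the minimax sample complexity $\widetilde O(H^4S\Cavg/(M\varepsilon^2))$ for every $\varepsilon\in(0,H]$, in $\widetilde O(H)$ rounds and with at most $\widetilde O(HSA)$ bits per agent. The algorithm also works with budgets far below the size of one Q-table. When the coverage coefficient is bounded by $C\ge2$ and each agent holds at least $HSC$ episodes, we determine the trade-off between samples and bits up to logarithmic factors: with $B=\widetilde\Omega(HS)$ bits per agent, the best possible speedup is
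\[
\min\Big\{M,\ 1+\frac{MB}{HS\min\{A,C\}}\Big\}.
\]
The lower bound holds for all interactive protocols. Single-policy coverage thus removes the number of actions from the communication cost, as it does from the sample cost.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Offline RL learns a policy from logged trajectories, with no chance to collect more. What can be learned depends on where the logs have been. Pessimistic algorithms, which act on lower confidence bounds, need the logs to cover only the state-action pairs that one optimal policy visits \citep{jin2021,rashidinejad2021}. For a single agent the resulting sample complexity is $\widetilde\Theta(H^4SC^\star/\varepsilon^2)$, where $C^\star$ is a coverage coefficient \citep{li2024}. The number of actions enters only through logarithms.

\paragraph{Federated offline RL.}
When the logs belong to different agents, it may happen that no single log covers an optimal policy while their union does. \citet{woo2024} proved that this joint coverage is enough. Their algorithm, \old, has linear speedup in the number of agents and needs $\widetilde O(H)$ rounds. Two costs remain. Its sample complexity exceeds the centralized one by a factor $H^3$, a gap they left open. Moreover, every round carries a Q-table with $HSA$ entries, so the number of actions comes back as a communication cost. We therefore ask:
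\begin{center}
\emph{How many bits must the agents send in order to learn as well as if their data were pooled,\\ and what can they achieve with fewer?}
\end{center}

\subsection{Our contribution}

We keep the model of \citet{woo2024}: $M$ agents hold $K$ episodes each, that is, $T=KH$ samples, collected by different behavior policies in one tabular Markov decision process (MDP). Table~\ref{tab} compares the guarantees.

\begin{itemize}
\item \textbf{Minimax sample complexity.} With probability $1-\delta$, \alg{} finds an $\varepsilon$-optimal policy from
\[
\widetilde O\Big(\frac{H^4S\Cavg}{M\varepsilon^2}\Big)
\]
samples per agent (Theorem~\ref{thm:upper}). This holds for all $\varepsilon\in(0,H]$ and all $M$, provided that $K\ge3$. It improves Theorem~1 of \citet{woo2024} by a factor $H^3$. The bound on the upload also improves by at least a factor $H$, and the number of rounds is unchanged, both up to logarithms.

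\item \textbf{Communication below one Q-table.} The algorithm takes a communication budget as input. For $K\ge HS$ and $\Cavg\ge1$, it attains the minimax rate in expectation with $\widetilde O(HS\min\{A,\Cavg\})$ bits per agent. The main new step is a local certificate that makes the pessimistic value estimates have small total variance under every \emph{behavior} policy. This variance is what controls the number of messages.

\item \textbf{A matching lower bound.} For $K\ge HSC$, no interactive protocol has a better trade-off between samples and bits over the instances with $\Cavg\le C$, up to logarithmic factors (Theorem~\ref{thm:lower} and Corollary~\ref{cor}). This holds even with unlimited rounds and a free downlink.
\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{l|c|c|c|c}
\toprule
algorithm & agents & samples per agent & rounds & upload per agent\\
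\midrule
\textsf{VI-LCB} \citep{li2024} & $1$ & $H^4SC/\varepsilon^2$ & -- & --\\
\old{} \citep{woo2024} & $M$ & $H^7SC/(M\varepsilon^2)$ & $H$ & $H^2SA$ reals\\
\alg, basic (Theorem~\ref{thm:upper}) & $M$ & $H^4SC/(M\varepsilon^2)$ & $H$ & $HS\min\{A,HC\}$ bits\\
\alg, refined (Theorem~\ref{thm:upper}) & $M$ & $H^4SC/(M\varepsilon^2)$ & $H$ & $HS\min\{A,C\}$ bits\\
\midrule
lower bound (Theorem~\ref{thm:lower}) & $M$ & $H^4SC/(M\varepsilon^2)$ & any & $HS\min\{A,C\}$ bits\\
\bottomrule
\end{tabular}
\caption{Costs of learning an $\varepsilon$-optimal policy under a coverage bound $C\ge2$, without logarithmic factors. The first three rows hold with high probability. The fourth holds in expectation, for $K\ge HS$. The last assumes $K\ge HSC$; its upload entry is the budget needed for linear speedup once $M$ exceeds a polylogarithmic threshold.}
\label{tab}
\end{table}

\subsection{Related work}

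\paragraph{Offline RL.}
\citet{li2024} established the single-agent minimax rate for all $\varepsilon$ with a model-based method, and \citet{shi2022} reached it with Q-learning for $\varepsilon\le1/H$. From \citet{li2024} we take the idea of trimming the data, using counts from another fold, to make different steps independent. Our version also handles states that are rare at each agent but common overall. The total variance argument goes back to \citet{azar2013}. Maximizing a worst-case value over a joint confidence set, as our local certificate does, appears in \citet{zanette2021} and \citet{lms2022}. We use it for a different purpose, which is to limit communication.

\paragraph{Federated RL.}
Besides \citet{woo2024}, federated offline RL has been studied with linear models \citep{zhou2022} and under local privacy \citep{lan2026}. In work on adversarial agents, \citet{chen2022} run distributed backward induction from the counts and mean backups of all state-action pairs. At its largest budget, our algorithm is essentially this scheme combined with the Bernstein analysis of \citet{li2024}; the smaller budgets require the new ideas. \citet{salgia2024} characterize the communication cost of Q-learning with intermittent averaging under a generative model. \citet{ziomek2022} prove bit lower bounds for one-round value prediction, and \citet{shihab2026} studies round and bit lower bounds for dynamic programming on a partitioned dataset. We know of no earlier result that ties the bit complexity of policy learning to single-policy coverage.

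\paragraph{Distributed estimation.}
Reporting a local statistic with probability proportional to its square is an idea from distributed frequency estimation \citep{huang2011}. Our lower bound embeds many copies of the hide-and-seek problem of \citet{shamir2014} in an MDP. Its information inequality follows the approach of \citet{braverman2016} and \citet{acharya2023}, and we prove the version that we need.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The set of distributions on $\mathcal X$ is $\Delta(\mathcal X)$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide only universal constants, and $c$ denotes a positive universal constant that may change between occurrences. A tilde also hides logarithmic factors.

\section{Background and problem formulation}

\subsection{Background}

\paragraph{Episodic MDPs.}
An MDP has a state space $\cS$ of size $S$, an action space $\cA=[A]$, a horizon $H$, transition kernels $P_h(\cdot\,|\,s,a)$, rewards $r_h(s,a)\in[0,1]$ and an initial distribution $\rho$. A policy $\pi$ specifies a distribution $\pi_h(\cdot\,|\,s)\in\Delta(\cA)$ for every $(h,s)$. We denote by $d^\pi_h(s)$ and $d^\pi_h(s,a)$ the probabilities that it visits $s$ and $(s,a)$ at step $h$.

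\paragraph{Bellman equations.}
The value function of $\pi$ is given by $V^\pi_{H+1}=0$ and
\[
V^\pi_h(s)=\sum_a\pi_h(a\,|\,s)\Big(r_h(s,a)+\sum_{s'}P_h(s'\,|\,s,a)V^\pi_{h+1}(s')\Big).
\]
We write $V(\rho)=\sum_s\rho(s)V(s)$, fix a deterministic optimal policy $\pi^\star$, and set $V^\star=V^{\pi^\star}$.

\subsection{Problem formulation: federated offline RL with a bit budget}

Agent $m\in[M]$ holds $K$ episodes generated from $\rho$ by an unknown behavior policy $\mu^m$. All episodes are independent. Let $T=KH$, $d^m_h=d_h^{\mu^m}$ and $d_h^{\mathsf{avg}}=\frac1M\sum_md^m_h$.

\paragraph{Goal.}
The server must output a policy $\widehat\pi$ with a small gap $V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)$. The policy is $\varepsilon$-optimal if the gap is at most $\varepsilon$.

\paragraph{Metric.}
We measure coverage as \citet{woo2024} do.

\begin{definition}[average single-policy clipped concentrability]
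With $0/0=0$, let
\[
\Cavg\defn\max_{h,s,a}\frac{\min\{d_h^{\pi^\star}(s,a),1/S\}}{d_h^{\mathsf{avg}}(s,a)}.
\]
\end{definition}

We assume that $\Cavg$ is finite. It is always at least $1/S$.

\paragraph{Communication.}
In a \emph{protocol}, agents upload bits one at a time. The next speaker, and the decision to stop, depend on the earlier bits and on shared randomness. Each bit depends on the speaker's data, the earlier bits and randomness. The output depends on the transcript and the shared randomness. This allows the server to broadcast everything it knows for free. Any round-based algorithm with self-delimiting messages is a protocol.

\section{Proposed algorithm and theoretical guarantees}

\subsection{Algorithm description}

The algorithm \alg{} (the letter S stands for sampled reports) takes a budget $B\ge HS$ and a confidence level $\delta$. It has a \emph{basic} and a \emph{refined} mode. They differ only in the local certificate and in the value of one parameter. The parameters $\zeta,\gamma,p,\Gamma,\theta$ and the width function $w$ are specified in Section~\ref{sec:param}.

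\paragraph{Preprocessing.}
Each agent rounds its rewards down to multiples of $\gamma$ and forms three folds of $K_0=\lfloor K/3\rfloor$ episodes. Define
\[
\trim(N)\defn\lfloor N/8\rfloor\,\one\{N\ge16\zeta\}.
\]
Agent $m$ sets a quota $n^m_h(s)$ by applying $\trim$ to its number of visits to $(h,s)$ in fold~1. We call $(h,s)$ \emph{frequent} for the agent if the quota is positive, and \emph{rare} otherwise. The agent uploads the triple $(h,s,a)$ for each of its fold-2 visits to a rare $(h,s)$. The server sets a quota $n^0_h(s,a)$ by applying $\trim$ to the number of copies of $(h,s,a)$ received from all agents. Only fold~3 is used from now on.

\paragraph{Summaries.}
The \emph{summary} of numbers $X_1,\dots,X_n$ is $(n,\sum_iX_i,\sum_iX_i^2)$. Summaries of disjoint samples add up. For $n\ge1$, a summary determines
\[
\bar X=\frac1n\sum_iX_i,\qquad D=\sum_i(X_i-\bar X)^2,\qquad \LCB=\bar X-\frac{w(D)}{n}.
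\]

Starting from $V_{H+1}=0$, the algorithm performs four steps for each $h=H,\dots,1$. All states are handled in parallel.

\begin{enumerate}
\item \textbf{Targets.} The server broadcasts $V_{h+1}$. The \emph{target} of a step-$h$ transition $(s,a,s')$ is $X=r_h(s,a)+V_{h+1}(s')$. At a frequent state $s$, agent $m$ retains its first $n_h^m(s)$ transitions. At a rare state, it uploads $(s,a,X)$ for each transition. The server retains the first $n^0_h(s,a)$ such targets for each pair, ordered by agent and then by episode.

\item \textbf{Local certificates.} Consider an agent and one of its frequent states. Let $n,\bar X,D$ describe its retained targets at that state, and let $\cA'$ be the set of actions that occur there. Let $n_a,\bar X_a,D_a,\LCB_a$ describe the targets with action $a\in\cA'$.

In the basic mode, $\ell=\max_{a\in\cA'}\LCB_a$, and $\lambda$ is the point mass at a maximizer. In the refined mode, define
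\[
\Xi\defn\Big\{\xi\in\mathbb R^{\cA'}:\ |\xi_a|\le w(D_a)\text{ for all }a,\quad \|\xi\|_2\le w(D),\quad \Big|\sum_a\xi_a\Big|\le w(D)\Big\}
\]
and
\begin{equation}\label{eq:cert}
\ell\defn\max_{\lambda\in\Delta(\cA')}\ \min_{\xi\in\Xi}\ \sum_a\lambda_a\Big(\bar X_a-\frac{\xi_a}{n_a}\Big)
=\min_{\xi\in\Xi}\ \max_{a\in\cA'}\Big(\bar X_a-\frac{\xi_a}{n_a}\Big),
\end{equation}
and let $\lambda$ be a maximizer. The equality in \eqref{eq:cert} is the minimax theorem. In both modes the agent uploads $\ell_+$, rounded down to a multiple of $\gamma$, together with one action drawn from $\lambda$ with fresh randomness.

\item \textbf{Pessimistic aggregation.} For each frequent $s$ and each $a\in\cA'$, each agent uploads its summary for $(s,a)$ independently with probability $p$. The server adds up these summaries for each pair. At state $s$ it now has the following candidate values, each with an associated action:
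\begin{itemize}[nosep]
\item zero, with action $1$;
\item the local certificates;
\item the $\LCB$ of each pooled summary;
\item the $\LCB$ of its own retained targets for each action.
\end{itemize}
Let $v_0$ be the largest candidate, rounded down to a multiple of $\gamma$. Ties are broken in a fixed order of the candidates.

\item \textbf{Threshold search.} The server applies the test below at state $s$ to the thresholds $v_0+\gamma,\ v_0+2\gamma,\ v_0+4\gamma,\dots$ until the first failure. It then bisects, over multiples of $\gamma$, between the last success (or $v_0$) and that failure. This yields a value $V_h(s)$ that is either $v_0$ or a successful threshold, and such that the test of $V_h(s)+\gamma$ has failed. The action associated with $V_h(s)$ is $\widehat\pi_h(s)$.
\end{enumerate}

\paragraph{Testing a threshold $v$ at state $s$.}
If $v>H-h+1$, the test fails without communication. Otherwise the server broadcasts $v$. Each agent for which $s$ is frequent computes, for each $a\in\cA'$,
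\begin{equation}\label{eq:zyq}
z_a=\max\{n_a(\bar X_a-v),\,-w(D_a)\},\qquad
y_a=D_a+n_a(\bar X_a-v)^2,\qquad
q_a=\min\Big\{1,\frac{z_a^2+y_a}{\Gamma}\Big\}.
\end{equation}
It uploads its summary for $(s,a)$ with probability $q_a$, using a fresh coin. The server recovers $z_a,y_a,q_a$ from each summary. With superscripts indicating the agent, it forms
\[
\widehat Z_a=\sum_{m\text{ reporting}}\frac{z^m_a}{q^m_a}\,\one\Big\{|z^m_a|\ge\frac{\theta}{M}\Big\},\qquad
\widehat Y_a=\sum_{m\text{ reporting}}\frac{y^m_a}{q^m_a}.
\]
The test succeeds, with associated action $a$, if some $a$ satisfies
\begin{equation}\label{eq:accept}
\widehat Z_a>w\big(2\widehat Y_a+2\zeta\Gamma\big)+2\zeta\theta .
\end{equation}

The algorithm stops with a fixed default policy if a quota cannot be met, or if an agent is about to exceed $c_{\mathsf b}\zeta^4B$ uploaded bits. Here $c_{\mathsf b}$ is a large universal constant. Otherwise it returns $\widehat\pi$.

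\subsection{Choices of key parameters}\label{sec:param}

For a large universal constant $c_0\ge3$, set
\[
\zeta=c_0\log\frac{SAMKH}{\delta},\qquad \gamma=\frac1{MK},\qquad w(y)=2\sqrt{\zeta y}+5\zeta H,\qquad p=\min\Big\{1,\frac{B}{HSA}\Big\},
\]
and
\begin{equation}\label{eq:Lambda}
\Gamma=\frac{\Lambda H^2K}{B},\qquad \theta=\sqrt{M\Gamma},\qquad
\Lambda=\begin{cases}H&\text{in the basic mode},\\ 1+HS/K&\text{in the refined mode}.\end{cases}
\end{equation}

\paragraph{Estimating sums of advantages.}
The test estimates a sum of clipped advantages to within about $\theta$, for all actions at once. For a pair with $N$ samples in total, the error in the mean is about $\theta/N$. Poorly covered actions are thus estimated poorly, and pessimism tolerates this. Along the optimal policy these errors add up to about $\theta HS\Cavg/(MK)$, which does not involve $A$.

\paragraph{Why the certificate mixes actions.}
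The number of reports is governed by the second moments of $X-V_h(s)$ in the logged data. With $V^\star$ in place of $V$, these would add up to $O(H^2)$ per episode. A pessimistic estimate need not share this property, because a behavior policy can outperform it by using many actions, each too rare to certify. The basic mode pays the crude bound $H^3$. The refined mode can certify a mixture of such actions, which recovers the bound $\widetilde O(H^2)$ when $K\ge HS$.

\subsection{Theoretical guarantees}

\begin{theorem}\label{thm:upper}
Let $K\ge3$, $B\ge HS$ and $\delta\in(0,1)$. Then \alg{} uses $O(\zeta H)$ rounds, and each agent uploads $O(\zeta^4B)$ bits and downloads $O(\zeta^2HS)$ bits in total. For a universal constant $c$, define
\begin{equation}\label{eq:main}
\varepsilon_B\defn c\sqrt{\frac{H^4S\Cavg\zeta^2}{MT}\,\kappa},\qquad
\kappa\defn\min\Big\{M,\ 1+\frac{HS\min\{A,\Lambda\Cavg\}}{B}\Big\}.
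\end{equation}
\begin{enumerate}[label=(\alph*),nosep]
\item In the basic mode, where $\Lambda=H$, we have $V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le\varepsilon_B$ with probability at least $1-\delta$.
\item In the refined mode, where $\Lambda=1+HS/K$, we have $\E\big[V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\big]\le\varepsilon_B+H\delta$.
\end{enumerate}
\end{theorem}

\paragraph{Comparison with \old.}
Take the basic mode with $B=HSA$, so that $\kappa\le2$. The gap is then $O\big(\sqrt{H^4S\Cavg\zeta^2/(MT)}\big)$. Theorem~1 of \citet{woo2024} gives $O\big(\sqrt{H^7S\Cavg\zeta^2/(MT)}\big)$ plus a lower-order term. Our rate matches the lower bound of \citet{li2024} for pooled data up to logarithms. The algorithm never uses $\Cavg$. A bound on it is needed only to know that a smaller budget keeps $\kappa\le2$.

\paragraph{Optimality of the trade-off.}
The next theorem shows that all the regimes in \eqref{eq:main} are unavoidable. Write
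\[
\varepsilon^\star(B,C)\defn\sqrt{\frac{H^4SC}{MT}\,\min\Big\{M,\ 1+\frac{HS\min\{A,C\}}{B}\Big\}}.
\]

\begin{theorem}\label{thm:lower}
Let $S,A\ge3$, $H\ge4$, $C\ge2$, $K\ge HSC$ and $B>0$. For every protocol in which the agents together upload at most $MB$ bits, there is an instance with $\Cavg\le C$ on which
\[
\E\big[V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\big]\ge\frac{c\,\varepsilon^\star(B,C)}{\log(SAMH)}.
\]
This holds even if the rewards are known and all agents use the same known behavior policy.
\end{theorem}

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:lower}, let $\delta=1/(MK)$ and $B\ge c_{\mathsf b}\zeta^4HS$. Over protocols with at most $B$ uploaded bits per agent and instances with $\Cavg\le C$, the minimax expected gap is $\widetilde\Theta(\varepsilon^\star(B,C))$. It is attained in $\widetilde O(H)$ rounds.
\end{corollary}

\begin{proof}
Run the refined mode with budget parameter $B/(c_{\mathsf b}\zeta^4)$. Here $\Lambda\le2$ and $H\delta\le\varepsilon^\star(B,C)$, so Theorem~\ref{thm:upper} gives the upper bound. Theorem~\ref{thm:lower} gives the lower bound.
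\end{proof}

Equivalently, the agents learn as well as a central learner holding $M_{\mathsf{eff}}$ of the datasets, where
\[
M_{\mathsf{eff}}=\widetilde\Theta\Big(\min\Big\{M,\ 1+\frac{MB}{HS\min\{A,C\}}\Big\}\Big).
\]
Each unit of speedup therefore costs about $HS\min\{A,C\}$ bits of total communication.

\section{Analysis}

We first state the properties of \alg{} that we need, and then prove the two theorems. The lemmas are proved in Appendix~\ref{app:main}. In the analysis of the algorithm, rewards and values refer to the rounded rewards. Rounding lowers the value of any policy by an amount in $[0,H\gamma]$, which we add back at the end. We never use that $\pi^\star$ is optimal for the rounded rewards.

\subsection{Basic facts}

Since $0\in\Xi$, every nonzero candidate is at most a mean of targets. By induction, $V_h\in[0,H-h+1]$, and all targets lie in $[0,H]$. Let $Q_h(s,a)$ and $\sigma_h(s,a)^2$ be the mean and variance of $r_h(s,a)+V_{h+1}(s')$ under $s'\sim P_h(\cdot\,|\,s,a)$, with $V_{h+1}$ held fixed. For a policy $\pi$, let $\sigma^\pi_h(s)^2$ be the variance of the same quantity when also $a\sim\pi_h(\cdot\,|\,s)$, and define
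\[
g_h^\pi(s)\defn V_h(s)-\sum_a\pi_h(a\,|\,s)Q_h(s,a).
\]
We use the following counters.
\begin{itemize}[nosep]
\item $n_h^m(s,a)$ is the number of targets that agent $m$ retains for $(s,a)$.
\item $N_h(s,a)=\sum_{m=1}^Mn^m_h(s,a)$, and $N'_h(s,a)$ is the same sum over the agents that report in step~3.
\item $\bar N_h(s,a)=MKd_h^{\mathsf{avg}}(s,a)$.
\end{itemize}

\paragraph{Independence across steps.}
We analyze an \emph{ideal run}. It has the same quotas as the real run and no stopping rule. Given folds 1 and~2, its retained samples are all independent: agent $m$ has $n^m_h(s)$ draws of $a\sim\mu^m_h(\cdot\,|\,s)$ and $s'\sim P_h(\cdot\,|\,s,a)$, and the server has $n_h^0(s,a)$ draws of $s'\sim P_h(\cdot\,|\,s,a)$. In particular, $V_{h+1}$ is conditionally independent of the samples at step $h$. The lemmas below refer to the ideal run.

\begin{lemma}[Coupling and counters]\label{lem:counts}
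The two runs can be coupled so that the following holds with probability at least $1-\delta/4$. All quotas are met, the two runs retain the same samples, and for all $m,h,s,a$:
\begin{enumerate}[label=(\alph*),nosep]
\item if $(h,s)$ is frequent for agent $m$, then $Kd_h^m(s)/170\le n_h^m(s)\le Kd^m_h(s)$;
\item if it is rare, then $Kd^m_h(s)\le170\zeta$, and each fold of the agent visits it at most $69\zeta$ times;
\item $n^0_h(s,a)+N_h(s,a)\ge\bar N_h(s,a)/340-4\zeta$;
\item $N'_h(s,a)\ge pN_h(s,a)/2-\zeta\max_{m\in[M]}n^m_h(s,a)$.
\end{enumerate}
\end{lemma}

\paragraph{Valid confidence bounds and tests.}
A \emph{batch} for $(h,s,a)$ is any nonempty one of these collections of retained targets: those of one agent, those of all agents, those reported in step~3, or those of the server.

\begin{lemma}[Confidence bounds]\label{lem:conf}
With probability at least $1-\delta/4$, the following hold.
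\begin{enumerate}[label=(\alph*),nosep]
\item Every batch for every $(h,s,a)$ satisfies
\[
n|\bar X-Q_h(s,a)|\le w(D)\le3\sigma_h(s,a)\sqrt{\zeta n}+7\zeta H.
\]
\item The retained targets of any agent $m$ at any frequent $(h,s)$ satisfy
\[
n\big|\bar X-V_h(s)+g_h^{\mu^m}(s)\big|\le w(D)\le3\sigma^{\mu^m}_h(s)\sqrt{\zeta n}+7\zeta H,
\]
and the vector with entries $n_a(\bar X_a-Q_h(s,a))$ belongs to $\Xi$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Threshold tests]\label{lem:test}
There is an event of probability at least $1-\delta/4$ on which, whenever the conclusions of Lemma~\ref{lem:conf} hold, every test of a threshold $v$ at $(h,s)$ has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item If it succeeds with action $a$, then $Q_h(s,a)>v$.
\item If it fails, then for every $a$,
\[
N_h(s,a)\big(Q_h(s,a)-v\big)\lesssim\sigma_h(s,a)\sqrt{\zeta N_h(s,a)}+\zeta(H+\theta).
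\]
\end{enumerate}
\end{lemma}

Let $\mathcal E$ be the intersection of the events in Lemmas~\ref{lem:counts}--\ref{lem:test}.

\paragraph{Pessimistic and accurate value updates.}
Let $\bar\pi_h(\cdot\,|\,s)$ be the distribution $\lambda$ of the chosen local certificate if $\widehat\pi_h(s)$ comes from one, and the point mass at $\widehat\pi_h(s)$ otherwise. In the basic mode, $\bar\pi=\widehat\pi$.

\begin{lemma}[One-step guarantees]\label{lem:step}
On $\mathcal E$, we have $V_h\le V_h^{\bar\pi}$ for all $h$. Moreover, let $\kappa_1=\min\{M,1/p\}$. For every $(h,s,a)$ with $\bar N=\bar N_h(s,a)>0$,
\begin{align}
Q_h(s,a)-V_h(s)-\gamma&\lesssim\sigma_h(s,a)\sqrt{\frac{\zeta^2\kappa_1}{\bar N}}+\frac{\zeta^2\kappa_1H}{\bar N},\label{eq:I}\\
Q_h(s,a)-V_h(s)-\gamma&\lesssim\sigma_h(s,a)\sqrt{\frac{\zeta}{\bar N}}+\frac{\zeta(H+\theta)}{\bar N}.\label{eq:II}
\end{align}
\end{lemma}

\paragraph{Total variance.}
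The next lemma is deterministic. We apply it to $\pi^\star$ to bound the error, and to each $\mu^m$ to bound the communication.

\begin{lemma}[Self-bounding]\label{lem:var}
Fix a policy $\pi$, write $g=g^\pi$ and $\sigma=\sigma^\pi$, and let $\langle f\rangle=\sum_{h,s}d_h^\pi(s)f_h(s)$, where the sum is over the $(h,s)$ with $d^\pi_h(s)>0$. Suppose that $g_-\le\gamma+\sigma\sqrt\alpha+H\beta$ at all such $(h,s)$, for nonnegative functions $\alpha,\beta$. Put $\eta=\gamma+\sqrt{\langle\alpha\rangle}+\langle\alpha\rangle+\langle\beta\rangle$. Then
\[
V_1^\pi(\rho)-V_1(\rho)\le4H\eta\qquad\text{and}\qquad\langle\sigma^2\rangle+H\langle g_+\rangle\lesssim H^2(1+\eta).
\]
\end{lemma}

\paragraph{Few reports.}
For a frequent $(h,s)$ of agent $m$, let $W^m_h(s)$ be the largest value of $\sum_a(z_a^2+y_a)$ over the thresholds broadcast at $(h,s)$. Set $W_h^m(s)=0$ if there is no such threshold or if $(h,s)$ is rare.

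\begin{lemma}[Total report weight]\label{lem:weight}
On $\mathcal E$, in both modes, every agent $m$ satisfies $\sum_{h,s}W_h^m(s)\lesssim\zeta^2\Lambda H^2K$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: communication.}
Each search makes $O(\log(MKH))=O(\zeta)$ tests, so there are $O(\zeta H)$ rounds. In each round the server broadcasts $O(S)$ multiples of $\gamma$ in $[0,H]$. This gives the bound on the download.

All targets are multiples of $\gamma$. Hence each uploaded item, with its indices, fits in a fixed-length field of $O(\zeta)$ bits. On $\mathcal E$, an agent uploads $O(\zeta HS)$ items for its rare states, by Lemma~\ref{lem:counts}(b), and at most $HS$ certificates. Its other items are sent at random. By \eqref{eq:zyq}, \eqref{eq:Lambda} and Lemma~\ref{lem:weight}, their conditional probabilities add up, on $\mathcal E$, to at most
\[
pHSA+O(\zeta)\sum_{h,s}\frac{W_h^m(s)}{\Gamma}\lesssim\zeta^3B.
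\]
By Lemma~\ref{lem:chernoff}, with probability at least $1-\delta/4$, the number of such items at each agent is at most twice its sum of conditional probabilities plus $\zeta$. Let $\mathcal E'$ be the intersection of this event with $\mathcal E$. It has probability at least $1-\delta$. Since $B\ge HS$, each agent uploads $O(\zeta^4B)$ bits on $\mathcal E'$. For large $c_{\mathsf b}$, the real run therefore does not stop early on $\mathcal E'$, and it coincides with the ideal run. Outside $\mathcal E'$, the stopping rule enforces the same bound on the upload.

\paragraph{Step 2: the performance gap of $\bar\pi$.}
Work on $\mathcal E'$ and put $x=HS\Cavg/(MK)$, so that $\gamma\le x$. Summing over the states that $\pi^\star$ visits, the definition of $\Cavg$ gives
\[
\sum_{h,s}\frac{d_h^{\pi^\star}(s)}{\bar N_h(s,\pi^\star_h(s))}
\le\frac{\Cavg}{MK}\sum_{h,s}\max\{1,Sd_h^{\pi^\star}(s)\}\le2x.
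\]
Apply Lemma~\ref{lem:var} to $\pi^\star$ twice. By \eqref{eq:I} we may take $\alpha=\beta=c\zeta^2\kappa_1/\bar N$, which yields
\[
V_1^{\pi^\star}(\rho)-V_1(\rho)\lesssim H\big(\zeta\sqrt{\kappa_1x}+\zeta^2\kappa_1x\big).
\]
By \eqref{eq:II} we may take $\alpha=c\zeta/\bar N$ and $\beta=c\zeta(1+\theta/H)/\bar N$. Since $x\theta/H=\sqrt{x\cdot\Lambda HS\Cavg/B}$, this yields
\[
V_1^{\pi^\star}(\rho)-V_1(\rho)\lesssim H\big(\zeta\sqrt{\kappa_2x}+\zeta x\big),\qquad\kappa_2\defn1+\frac{\Lambda HS\Cavg}{B}.
\]
Now $\min\{\kappa_1,\kappa_2\}\le\kappa$, and $V_1\le V_1^{\bar\pi}$ by Lemma~\ref{lem:step}. Returning to the original rewards costs at most $H\gamma\le Hx$. With $t=\zeta\sqrt{\kappa x}$, the gap of $\bar\pi$ is thus $O(H(t+t^2))$. It is also at most $H$, so it is $O(Ht)$. As $T=KH$, this proves that $V_1^\star(\rho)-V_1^{\bar\pi}(\rho)\le\varepsilon_B$ on $\mathcal E'$. Part (a) follows.

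\paragraph{Step 3: the drawn actions.}
The actions drawn with the local certificates affect neither the values, nor the choice of candidate, nor the event $\mathcal E'$. Condition on all other randomness, and suppose that $\mathcal E'$ holds. The actions $\widehat\pi_h(s)$ are then independent, with laws $\bar\pi_h(\cdot\,|\,s)$. In particular, $\widehat\pi_h$ is independent of $V^{\widehat\pi}_{h+1}$. Backward induction in the Bellman equation shows that the conditional expectation of $V_h^{\widehat\pi}$ is $V_h^{\bar\pi}$. Outside $\mathcal E'$ the gap is at most $H$. This proves part (b). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: a family of instances.}
Let $H_0=\lfloor H/2\rfloor$, $S_0=S-2$ and $k=\min\{A-1,\lfloor C\rfloor\}\ge2$. There are $S_0$ decision states and two absorbing states $\oplus$ and $\ominus$. The distribution $\rho$ is uniform on the decision states. A \emph{site} is a pair $j=(h,s)\in[H_0]\times[S_0]$. The number of sites is $J=H_0S_0$, and $Jk\gtrsim HS\min\{A,C\}$.

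An instance is indexed by $\phi\in\{0,1,\dots,k\}^J$. Let $\epsilon\in(0,1/2]$ be chosen below. At site $j$, action $a\in[A]$ leads to
\[
\oplus\ \text{ with probability }\ \frac{1+\epsilon\,\one\{a=\phi_j\}}{2H},\qquad
\ominus\ \text{ with probability }\ \frac{1-\epsilon\,\one\{a=\phi_j\}}{2H},
\]
and otherwise leaves the state unchanged. After step $H_0$, no state changes. The reward is $1$ in state $\oplus$ at steps $h>H_0$, and $0$ elsewhere.

At decision states, the common behavior policy plays each action in $[k]$ with probability $1/C$, and action $k+1$ with the remaining probability. At $\oplus$ and $\ominus$ it plays action~$1$. An optimal policy $\pi^\star$ plays $\phi_j$ at sites with $\phi_j\ne0$, and action $1$ everywhere else.

The occupancy of a decision state does not depend on the policy. So the ratio $d_h^{\pi^\star}(s,a)/d_h^{\mathsf{avg}}(s,a)$ is at most $C$ at decision states. It is at most $1+\epsilon$ at $\oplus$ and at most $1$ at $\ominus$. Hence $\Cavg\le C$. Each site has occupancy $(1-1/H)^{h-1}/S_0\in[1/(2S_0),1/S_0]$, and reaching $\oplus$ earns at least $H/2$. Every policy $\pi$ therefore satisfies
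\begin{equation}\label{eq:gap}
V_1^\star(\rho)-V_1^\pi(\rho)\ge\frac{\epsilon}{8S_0}\sum_{j:\,\phi_j\ne0}\big(1-\pi(\phi_j\,|\,j)\big).
\end{equation}

\paragraph{Step 2: reduction to coin flips.}
Delete the rewards from all datasets and merge $\oplus$ with $\ominus$. Call the result the \emph{skeleton}. Its law depends on neither $\phi$ nor $\epsilon$. Given the skeleton, the remaining data are independent signs, one for each absorbed episode. An episode that leaves site $j$ under action $a$ has a sign of mean $\epsilon\,\one\{a=\phi_j\}$.

For $a\in[k]$, let $U^m_{j,a}$ be the block of such signs at agent $m$. Its expected length is at most $K/(HS_0C)\le3K/(HSC)$. By Lemma~\ref{lem:chernoff}, with probability at least $1/2$, all these blocks have length at most
\[
\bar n\defn\frac{6K}{HSC}+\log(2MJk)\lesssim\frac{K\log(SAMH)}{HSC},
\]
where the last step uses $K\ge HSC$. Choose
\begin{equation}\label{eq:b}
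b=10^{-5}\min\Big\{\frac1{\log(20M)},\ \frac{\max\{1,Jk/B\}}{M}\Big\},\qquad\epsilon=\sqrt{b/\bar n}.
\end{equation}

Fix a skeleton whose blocks have length at most $\bar n$, and fix all the randomness of the protocol. The transcript $\Pi$ is now a function of the signs, and $\widehat\pi$ is a function of $\Pi$. If $\phi_j=0$, let $\phi^{j,a}$ be obtained by changing $\phi_j$ to $a$. Let $\tau_\phi(j,a)$ be the total variation distance between the laws of $\Pi$ under $\phi$ and $\phi^{j,a}$.

\begin{lemma}[Most changes go unnoticed]\label{lem:info}
For every $\phi$, we have $\sum_{j:\,\phi_j=0}\sum_{a\in[k]}\tau_\phi(j,a)\le Jk/8$.
\end{lemma}

\paragraph{Step 3: averaging over instances.}
Draw the $\phi_j$ independently, equal to $0$ with probability $1/2$ and to each $a\in[k]$ with probability $1/(2k)$. Write $\E^{\phi}$ for expectation over the signs under instance $\phi$, and $\E_\phi$ for expectation over this prior. The prior weight of $\phi^{j,a}$ is $1/k$ times that of $\phi$, so
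\begin{align*}
\E_\phi\sum_{j:\,\phi_j\neq0}\E^\phi\big[\widehat\pi(\phi_j\,|\,j)\big]
&=\E_\phi\sum_{j:\,\phi_j=0}\frac1k\sum_{a\in[k]}\E^{\phi^{j,a}}\big[\widehat\pi(a\,|\,j)\big]\\
&\le\E_\phi\sum_{j:\,\phi_j=0}\frac1k\sum_{a\in[k]}\Big(\E^{\phi}\big[\widehat\pi(a\,|\,j)\big]+\tau_\phi(j,a)\Big)
\le\frac J{2k}+\frac J8\le\frac{3J}8.
\end{align*}
On average $J/2$ sites have $\phi_j\ne0$, so the sum in \eqref{eq:gap} has expectation at least $J/8$. We now average over the skeleton and the randomness of the protocol. Some $\phi$ then has expected gap at least
\[
\frac12\cdot\frac{\epsilon}{8S_0}\cdot\frac J8=\frac{\epsilon H_0}{128}.
\]
By \eqref{eq:b} and the bound on $\bar n$, this is at least $c\,\varepsilon^\star(B,C)/\log(SAMH)$. \qed

\section{Discussions}

Joint single-policy coverage lets federated agents attain the centralized minimax rate, and it also determines how many bits they need. Our results have several limits, each of which suggests a question.

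\begin{itemize}
\item \emph{Small local datasets.} Theorem~\ref{thm:upper} holds for all $K\ge3$, but we have shown that its trade-off is optimal only for $K\ge HSC$, $C\ge2$ and $B=\widetilde\Omega(HS)$.
\item \emph{Confidence.} The optimal budget is attained for the expected gap. Our high-probability guarantee uses up to $H$ times more bits when $\Cavg\ll A$. We do not know whether any such loss is necessary.
\item \emph{Data access and privacy.} \old{} streams through whole episodes, whereas \alg{} reads stored data one step at a time, backwards. It sends no transition model, but it does send individual actions and targets at rare states, and we claim no formal privacy guarantee.
\item \emph{Rounds.} We have kept $\widetilde O(H)$ rounds. Whether fewer rounds are compatible with the optimal number of bits is not addressed here.
\end{itemize}

\appendix

\section{Technical lemmas}

\begin{lemma}[Multiplicative Chernoff bound]\label{lem:chernoff}
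Let $Y_1,\dots,Y_n\in[0,R]$ be adapted to a filtration, and let $\nu=\sum_i\E[Y_i\,|\,\mathcal F_{i-1}]$. For $t>0$, each of the two inequalities in
\[
\nu/2-Rt\le\sum_iY_i\le2\nu+Rt
\]
fails with probability at most $e^{-t}$.
\end{lemma}

\begin{proof}
Rescale so that $R=1$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Iterated conditioning shows that $\exp(\sum_iY_i-2\nu)$ and $\exp(\nu/2-\sum_iY_i)$ have mean at most one. Apply Markov's inequality.
\end{proof}

\paragraph{Two published inequalities.}
The first is Bernstein's inequality in Euclidean space, a consequence of \citet[Theorem~3.4]{pinelis1994}. If $Y_i$ are independent mean-zero vectors with $\|Y_i\|_2\le R$ and $\sum_i\E\|Y_i\|_2^2\le\nu$, then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bern}
\Big\|\sum_iY_i\Big\|_2\le\sqrt{2\nu t}+\tfrac23Rt.
\end{equation}
The second is \citet[Theorem~10]{maurer2009}. If $X_1,\dots,X_n\in[0,H]$ are i.i.d.\ with variance $\sigma^2$ and $n\ge2$, then with probability at least $1-e^{-t}$,
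\begin{equation}\label{eq:mp}
\sigma\le\sqrt{D/(n-1)}+H\sqrt{2t/(n-1)}.
\end{equation}

\begin{lemma}[Empirical Bernstein bound with labels]\label{lem:eb}
Let $(a_i,X_i)_{i\in[n]}$ be i.i.d.\ in $\cA\times[0,H]$, and let $\sigma^2$ be the variance of $X_1$. Put $\xi_a=\sum_{i:\,a_i=a}(X_i-\E[X_i\,|\,a_i])$. With probability at least $1-8e^{-\zeta}$,
\[
\max\Big\{\|\xi\|_2,\ \Big|\sum_a\xi_a\Big|,\ n|\bar X-\E X_1|\Big\}\le w(D)\le3\sigma\sqrt{\zeta n}+7\zeta H.
\]
\end{lemma}

\begin{proof}
Each quantity on the left is the norm of a sum of $n$ independent mean-zero terms, each of norm at most $H$ and second moment at most $\sigma^2$. By \eqref{eq:bern}, each is at most $\sigma\sqrt{2\zeta n}+\frac23\zeta H$. By \eqref{eq:mp}, $\sigma\sqrt n\le\sqrt{2D}+2H\sqrt\zeta$, and this is trivial for $n=1$. Together these give the first inequality. Lemma~\ref{lem:chernoff} gives $D\le\sum_i(X_i-\E X_1)^2\le2n\sigma^2+\zeta H^2$, which implies the second.
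\end{proof}

\section{Proofs for main results}\label{app:main}

Each of the first three proofs takes a union bound over $O(SAMH\log(MKH))$ events of probability $O(e^{-\zeta})$. The total is at most $\delta/4$ when $c_0$ is large.

\subsection{Proof of Lemma~\ref{lem:counts}}

\paragraph{The coupling.}
Condition on folds 1 and~2. For each agent $m$ and each of its frequent $(h,s)$, draw an infinite i.i.d.\ list of pairs $(a,s')$ with $a\sim\mu^m_h(\cdot\,|\,s)$ and $s'\sim P_h(\cdot\,|\,s,a)$. For each $(h,s,a)$, draw an infinite i.i.d.\ list from $P_h(\cdot\,|\,s,a)$, shared by all agents. All lists are independent.

Generate fold~3 agent by agent and episode by episode. At a frequent state, read the next unread entry of the agent's list. At a rare state, draw the action afresh and read the next unread entry of the shared list. Unread entries are independent of the past, so fold~3 has the correct law. Give the ideal run the initial segments of the lists, with lengths equal to the quotas. Whenever all quotas are met, the real run retains exactly these segments. The two runs use the same coins.

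\paragraph{Trimming.}
Suppose that two counts $F,F'$ both lie in $[\nu/2-\zeta,\,2\nu+\zeta]$. If $F\ge16\zeta$, then $F'\ge(F-\zeta)/4-\zeta\ge F/8$ and $F/8\le\nu\le17F/8$. Since $\lfloor F/8\rfloor\ge F/16$, we obtain
\begin{equation}\label{eq:trim1}
\trim(F)\le F',\qquad\nu/34\le\trim(F)\le\nu.
\end{equation}
If $F<16\zeta$, then
\begin{equation}\label{eq:trim2}
\trim(F)=0,\qquad\nu\le34\zeta,\qquad F'\le69\zeta.
\end{equation}
In both cases, $\nu/34-\zeta\le\trim(F)\le F'$.

\paragraph{The counters.}
By Lemma~\ref{lem:chernoff}, the number of visits of agent $m$ to $(h,s)$ in each fold lies in such an interval, with $\nu=K_0d_h^m(s)$. Since $K/5\le K_0\le K$, \eqref{eq:trim1} and \eqref{eq:trim2} show that the local quotas are met, and they give (a) and (b).

Fix $(h,s,a)$ and condition on fold~1. Write $K_0\sum_md_h^m(s,a)=\nu_{\mathsf r}+\nu_{\mathsf f}$, separating the agents for which $(h,s)$ is rare from those for which it is frequent. In each of folds 2 and~3, the number of rare visits to $(h,s,a)$ is a sum of independent indicators with total mean $\nu_{\mathsf r}$. Hence the server's quota is met, and $n_h^0(s,a)\ge\nu_{\mathsf r}/34-\zeta$.

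In the ideal run, $N_h(s,a)$ is a sum of independent indicators with total mean $\sum_mn^m_h(s)\mu^m_h(a\,|\,s)$. By \eqref{eq:trim1}, this mean is at least $\nu_{\mathsf f}/34$. So $N_h(s,a)\ge\nu_{\mathsf f}/68-\zeta$. As $\nu_{\mathsf r}+\nu_{\mathsf f}\ge\bar N_h(s,a)/5$, part (c) follows. Part (d) is Lemma~\ref{lem:chernoff} applied to the coins of step~3, given the counts. \qed

\subsection{Proof of Lemma~\ref{lem:conf}}

Condition on folds 1 and~2, and on the samples and coins of steps $h+1,\dots,H$. This fixes $V_{h+1}$ and does not change the law of the samples at step $h$.

For (a), condition also on the actions at step $h$ and on the coins of step~3. Each batch is then an i.i.d.\ sample of fixed size, with mean $Q_h(s,a)$ and variance $\sigma_h(s,a)^2$. Apply Lemma~\ref{lem:eb}.

For (b), apply Lemma~\ref{lem:eb} to the $n^m_h(s)$ i.i.d.\ pairs of action and target, without this extra conditioning. The mean target is $\sum_a\mu_h^m(a\,|\,s)Q_h(s,a)=V_h(s)-g_h^{\mu^m}(s)$. This gives the displayed bound and the last two constraints in $\Xi$. The remaining constraints follow from (a). \qed

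\subsection{Proof of Lemma~\ref{lem:test}}

A test with $v>H-h+1$ fails and has $Q_h(s,a)<v$, so it satisfies (b). Consider any other test and any action $a$, and condition on everything before the coins of that test. We drop the index $a$. Let $Y=\sum_my^m$, where sums run over the agents that retain a target for $(s,a)$.

\paragraph{Accuracy of the estimates.}
Terms with $q^m=0$ have $z^m=y^m=0$, and terms with $q^m=1$ are not random. The terms excluded from $\widehat Z$ by the indicator have $\sum|z^m|\le\theta$. Each remaining random term has $q^m\ge(z^m)^2/\Gamma$. Its variance is therefore at most $\Gamma$, and it differs from its mean by at most
\[
|z^m|/q^m\le\Gamma/|z^m|\le M\Gamma/\theta=\theta.
\]
The total variance is at most $M\Gamma=\theta^2$. Each random term of $\widehat Y$ lies in $[0,\Gamma]$. By \eqref{eq:bern}, Lemma~\ref{lem:chernoff} and $\zeta\ge3$, with probability at least $1-4e^{-\zeta}$,
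\begin{equation}\label{eq:sketch}
\Big|\widehat Z-\sum_mz^m\Big|\le\theta\big(1+\sqrt{2\zeta}+\tfrac23\zeta\big)\le2\zeta\theta,\qquad
Y\le2\widehat Y+2\zeta\Gamma\le4Y+4\zeta\Gamma.
\end{equation}
The event in the lemma is that \eqref{eq:sketch} holds for all tests and actions.

Let $N=N_h(s,a)$ and $Q=Q_h(s,a)$. If $N=0$, then \eqref{eq:accept} does not hold and (b) is trivial. Otherwise, let $\bar X$ and $D$ describe the batch of all agents, and put $Z=N(\bar X-v)$. Then
\[
D\le Y=D+N(\bar X-v)^2\le D+H|Z|.
\]

\paragraph{Proof of (a).}
Suppose that $Q\le v$, and let $\xi^m=n^m(\bar X^m-Q)$. We have $n^m(\bar X^m-v)\le\xi^m$, and $-w(D^m)\le\xi^m$ by Lemma~\ref{lem:conf}(a). Thus $z^m\le\xi^m$, and
\[
\sum_mz^m\le N(\bar X-Q)\le w(D)\le w(Y).
\]
By \eqref{eq:sketch}, the action does not satisfy \eqref{eq:accept}.

\paragraph{Proof of (b).}
Clipping from below gives $Z\le\sum_mz^m$. If the test fails, then \eqref{eq:sketch} and $\sqrt\Gamma\le\theta$ imply
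\[
Z\le w(4Y+4\zeta\Gamma)+4\zeta\theta\le4\sqrt{\zeta D}+4\sqrt{\zeta H|Z|}+5\zeta H+8\zeta\theta.
\]
For $Z>0$, use $4\sqrt{\zeta HZ}\le Z/2+8\zeta H$. In all cases we get $Z\lesssim w(D)+\zeta\theta$. Since $N(Q-v)\le Z+w(D)$, the claim follows from the bound on $w(D)$ in Lemma~\ref{lem:conf}(a). \qed

\subsection{Proof of Lemma~\ref{lem:step}}

\paragraph{Pessimism.}
By Lemma~\ref{lem:conf}(a), the $\LCB$ of any batch is at most $Q_h(s,a)$. For a refined certificate, insert the vector of Lemma~\ref{lem:conf}(b) in \eqref{eq:cert} to get $\ell\le\sum_a\lambda_aQ_h(s,a)$. The value zero is at most $Q_h(s,a)$ for every action, and successful thresholds are covered by Lemma~\ref{lem:test}(a). Hence
\[
V_h(s)\le\sum_a\bar\pi_h(a\,|\,s)Q_h(s,a),
\]
and backward induction gives $V_h\le V_h^{\bar\pi}$.

\paragraph{Accuracy.}
We drop the indices $h,s,a$. In both modes $\ell\ge\LCB_a$; in the refined mode this follows by taking a point mass in \eqref{eq:cert}. Consider the batch of any single agent, the batch reported in step~3, or the server's batch. Its $\LCB$ is at most $v_0+\gamma\le V+\gamma$. If its size is $n$, Lemma~\ref{lem:conf}(a) gives
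\begin{equation}\label{eq:batch}
Q-V-\gamma\le\frac{2w(D)}n\lesssim\sigma\sqrt{\frac\zeta n}+\frac{\zeta H}n.
\end{equation}

If $\bar N\le2720\zeta$, both claims follow from $Q-V\le H$. Otherwise, Lemma~\ref{lem:counts}(c) gives $\max\{n^0,N\}\ge\bar N/1360$. If $n^0\ge\bar N/1360$, both claims follow from \eqref{eq:batch} for the server's batch.

It remains to treat $N\ge\bar N/1360$. Let $n_{\max}$ be the largest size of a single agent's batch, so that $n_{\max}\ge N/M$. Lemma~\ref{lem:counts}(d) gives $\max\{N',n_{\max}\}\ge pN/(4\zeta)$. So \eqref{eq:batch} applies with some $n\ge N/(4\zeta\kappa_1)$, which proves \eqref{eq:I}. Finally, the test of $V+\gamma$ has failed, so Lemma~\ref{lem:test}(b) proves \eqref{eq:II}. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

Let $G=\langle g_-\rangle$. Telescoping along an episode of $\pi$ gives $\langle g\rangle=V_1(\rho)-V_1^\pi(\rho)\le H$. Hence
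\[
V_1^\pi(\rho)-V_1(\rho)\le G\qquad\text{and}\qquad\langle g_+\rangle\le H+G.
\]
A target $X=r_h(s,a)+V_{h+1}(s')$ satisfies $X^2\le V_{h+1}(s')^2+2H$. Its mean under $\pi$ is $V_h(s)-g_h(s)$, whose square is at least $V_h(s)^2-2H(g_h(s))_+$. Therefore
\[
\sigma_h(s)^2\le\E\big[V_{h+1}(s')^2\,\big|\,s\big]-V_h(s)^2+2H+2H(g_h(s))_+.
\]
Under $\langle\cdot\rangle$, the first two terms telescope to a nonpositive number. So
\[
\langle\sigma^2\rangle\le2H^2+2H\langle g_+\rangle\le4H^2+2HG.
\]
The hypothesis and the Cauchy--Schwarz inequality now give
\[
G\le H\gamma+\sqrt{\langle\alpha\rangle(4H^2+2HG)}+H\langle\beta\rangle
\le H\gamma+2H\sqrt{\langle\alpha\rangle}+\frac G2+H\langle\alpha\rangle+H\langle\beta\rangle.
\]
Thus $G\le4H\eta$, and both claims follow. \qed

\subsection{Proof of Lemma~\ref{lem:weight}}

Fix an agent $m$ and a frequent $(h,s)$. We use the notation of step~2 and write $V=V_h(s)$. Every tested threshold $v$ satisfies
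\begin{equation}\label{eq:range}
\ell\le v_0+\gamma\le v\le2V-v_0+\gamma.
\end{equation}
To see the last inequality, note that the largest tested threshold is the first failure $v_0+2^i\gamma$. If $i=0$, then $V=v_0$. If $i\ge1$, then $V\ge v_0+2^{i-1}\gamma$. Broadcast thresholds also lie in $[0,H]$.

\paragraph{The basic mode.}
Since $v\ge\LCB_a$, we have $|z_a|\le w(D_a)$. Also $D_a\le y_a\le n_aH^2$ and $n_a\ge1$. Hence $z_a^2+y_a\lesssim\zeta^2H^2n_a$. The agent has at most $HK$ samples, so the total is $O(\zeta^2H^3K)$.

\paragraph{The refined mode: one state.}
Write $\bar w=w(D)$ and $u(v)=n(v-\bar X)+\bar w$. Let $\xi\in\Xi$ attain the minimum on the right of \eqref{eq:cert}. For any $v\ge\ell$, the numbers
\[
t_a\defn n_a(v-\bar X_a)+\xi_a
\]
are nonnegative, and $\sum_at_a\le u(v)$. In particular, $u(v)\ge0$. Since $z_a=\max\{\xi_a-t_a,-w(D_a)\}$,
\[
|z_a|\le|\xi_a|+\min\{t_a,w(D_a)\}\le|\xi_a|+2\sqrt{\zeta D_a}+\sqrt{5\zeta Ht_a}.
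\]
Using $\|\xi\|_2\le\bar w$ and $4\zeta\sum_aD_a\le4\zeta D\le\bar w^2$, we obtain
\[
\sum_az_a^2\le6\bar w^2+15\zeta Hu(v).
\]
If also $v\in[0,H]$, then $n|v-\bar X|\le u(v)+\bar w$ gives
\[
\sum_ay_a=D+n(v-\bar X)^2\le D+H\big(u(v)+\bar w\big)\lesssim\bar w^2+Hu(v).
\]
The function $u$ is affine and increasing, and $u(v_0+\gamma)\ge0$. So \eqref{eq:range} implies that every tested threshold satisfies
\[
u(v)\le2u(V+\gamma)-u(v_0+\gamma)\le2u(V+\gamma).
\]
Write $g=g_h^{\mu^m}(s)$ and $\sigma=\sigma_h^{\mu^m}(s)$. As $V+\gamma\ge\ell$, Lemma~\ref{lem:conf}(b) gives
\begin{equation}\label{eq:u}
0\le u(V+\gamma)\le n(g+\gamma)+2\bar w.
\end{equation}
We combine these bounds with $\zeta H\le\bar w$ and $\bar w^2\lesssim\zeta n\sigma^2+\zeta^2H^2$ to obtain
\begin{equation}\label{eq:W}
W^m_h(s)\lesssim\zeta n\big(\sigma^2+Hg_++H\gamma\big)+\zeta^2H^2.
\end{equation}

\paragraph{The refined mode: summing over states.}
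Inequality \eqref{eq:u} also shows that $g_-\le\gamma+2\bar w/n$. By Lemmas~\ref{lem:counts}(a) and~\ref{lem:conf}(b),
\[
g_-\le\gamma+\sigma\sqrt\alpha+H\alpha,\qquad\text{where }\ \alpha_h(s)=\frac{c\zeta}{Kd_h^m(s)}.
\]
This also holds at rare states with $d^m_h(s)>0$. Indeed, there $g_-\le H$, and Lemma~\ref{lem:counts}(b) gives $\alpha\ge1$ once $c\ge170$.

Apply Lemma~\ref{lem:var} with $\pi=\mu^m$ and $\beta=\alpha$. Since $\langle\alpha\rangle\le c\zeta HS/K$, we get
\[
\langle\sigma^2\rangle+H\langle g_+\rangle\lesssim\zeta\Lambda H^2.
\]
Summing \eqref{eq:W}, with $n\le Kd_h^m(s)$, yields
\[
\sum_{h,s}W_h^m(s)\lesssim\zeta K\big(\zeta\Lambda H^2+H^2\gamma\big)+\zeta^2H^3S\lesssim\zeta^2\Lambda H^2K,
\]
because $HS\le\Lambda K$. \qed

\subsection{Proof of Lemma~\ref{lem:info}}

All expectations and information quantities are under $\phi$, in nats. Fix a site $j$ with $\phi_j=0$ and an action $a\in[k]$. Passing from $\phi$ to $\phi^{j,a}$ changes only the blocks $U^m=U^m_{j,a}$, $m\in[M]$. These are uniform under $\phi$. The likelihood ratio of block $m$ is $L_m=\prod_i(1+\epsilon U^m_i)$, which has at most $\bar n$ factors. Recall that $\bar n\epsilon^2=b$.

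\paragraph{The case $B\ge Jk$.}
The KL divergence of the law of all signs under $\phi$ from their law under $\phi^{j,a}$ is at most
\[
-\tfrac12M\bar n\log(1-\epsilon^2)\le Mb\le10^{-5}.
\]
Pinsker's inequality gives $\tau_\phi(j,a)\le1/8$, which proves the lemma in this case. From now on $B<Jk$, so that $bMB\le10^{-5}Jk$.

\paragraph{Truncating the likelihood ratios.}
Changing one sign changes $\log L_m$ by at most $3\epsilon$, and $|\E\log L_m|\le b<\log2-1/2$. By Hoeffding's inequality,
\[
\mathbb P\big(L_m\notin[1/2,2]\big)\le2e^{-1/(18b)}.
\]
Let $\bar L_m$ be $L_m$ clipped to $[1/2,2]$, and let $\widetilde L_m=\bar L_m/\E\bar L_m\in[1/4,4]$. We have $\E(L_m-1)^2\le e^b-1\le1/2$. The Cauchy--Schwarz inequality and \eqref{eq:b} give
\[
\E|L_m-\bar L_m|\le\E\big[|L_m-1|\,\one\{L_m\notin[1/2,2]\}\big]\le e^{-1/(36b)}\le\frac1{20M}.
\]
Also $\E|\widetilde L_m-\bar L_m|=|1-\E\bar L_m|\le\E|L_m-\bar L_m|$. Hence the law with density $\prod_m\widetilde L_m$ relative to instance $\phi$ is within total variation distance $1/20$ of the law under $\phi^{j,a}$. Let $\widetilde{\mathsf P}_{j,a}$ be the law of $\Pi$ that it induces, and let $\mathsf P$ be the law of $\Pi$ under $\phi$.

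\paragraph{Factorizing the transcript.}
In a deterministic protocol, the inputs that produce a given transcript form a product set over the agents. The agents' inputs thus remain independent given $\Pi$. So the density of $\widetilde{\mathsf P}_{j,a}$ relative to $\mathsf P$ is $\prod_mR_m$, where $R_m=\E[\widetilde L_m\,|\,\Pi]\ge1/4$ and $\E R_m=1$. Using $x-1-\log x\le(x-1)^2/x$, we get
\begin{equation}\label{eq:kl}
\KL\big(\mathsf P\,\|\,\widetilde{\mathsf P}_{j,a}\big)=\sum_m\E\big[R_m-1-\log R_m\big]\le4\sum_m\E(R_m-1)^2.
\end{equation}

\paragraph{Charging the divergence to information.}
The variable $\widetilde L_m$ is a $4$-Lipschitz function of $\log L_m$, so changing one sign changes it by at most $12\epsilon$. The bounded differences inequality gives $\log\E e^{t(\widetilde L_m-1)}\le18bt^2$ for all real $t$.

Let $I(\Pi)$ be the KL divergence of the conditional law of $U^m$ given $\Pi$ from its unconditional law. Its expectation is the mutual information $I(U^m;\Pi)$. The variational formula for KL divergence gives $t(R_m-1)\le I(\Pi)+18bt^2$ for all $t$. Optimizing over $t$ yields $(R_m-1)^2\le72b\,I(\Pi)$. By \eqref{eq:kl},
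\[
\KL\big(\mathsf P\,\|\,\widetilde{\mathsf P}_{j,a}\big)\le288b\sum_mI(U^m_{j,a};\Pi).
\]
The blocks are independent under $\phi$, and there are at most $2^{MB}$ transcripts. So $\sum_{m,j,a}I(U^m_{j,a};\Pi)$ is at most the entropy of $\Pi$, which is at most $MB$. Pinsker's inequality and the Cauchy--Schwarz inequality now give
\[
\sum_{j:\,\phi_j=0}\sum_{a\in[k]}\tau_\phi(j,a)\le\frac{Jk}{20}+\sqrt{144\,Jk\cdot bMB}\le Jk\Big(\frac1{20}+12\cdot10^{-5/2}\Big)\le\frac{Jk}8.
\]
This completes the proof. \qed

\end{document}
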